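# How Much Momentum Is Needed in Reinforcement Learning with Verifiable Rewards?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Shan, Wang, Ye and Zhong (2026) analyzed bias-corrected exponential moving average (EMA) momentum in a bandit model of reinforcement learning with verifiable rewards (RLVR). As the learning rate $\eta$ tends to zero, a fixed coefficient $\beta$ beats the run without momentum with probability tending to $1/2$. Taking $1-\beta$ proportional to $\eta$, inside a safe range, raises this probability to $1-O(\eta/B)$ at batch size $B$. We show that the transition occurs much earlier, at $1-\beta\asymp\sqrt{\eta B}$. It has an explicit Gaussian profile, and beyond it the probability of losing is exponentially small. The same threshold governs general smooth policy updates, for which the effect can have either sign. We also identify the optimal coefficient under exact gradients at every horizon, and it always lies outside the safe range. Finally, with optimally tuned constant learning rates, safe momentum reduces the optimality gap of order $\log T/T$ after $T$ updates by asymptotically exactly a factor of two, whereas $\beta=1$ attains $O(1/T)$.

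## 1 Introduction

RLVR trains a language model on its own sampled responses, scored by a verifier. The optimizers used for this purpose keep an EMA of past gradients, but Mukherjee et al. (2026) found no consistent benefit from it.

Wang et al. (2026) proposed an explanation based on natural policy gradient (NPG; Kakade, 2001) in a bandit with KL coefficient $\gamma$. With exact gradients, they proved that the final objective increases with $\beta$ on the *safe range*
$$0\le\beta\le\Big(\frac{1-\eta\gamma}{1+\eta\gamma}\Big)^2 .$$
With sampled gradients and $\eta T$ fixed, they treated two regimes. For fixed $\beta$, EMA wins with probability tending to $1/2$. For $\beta=1-\eta/\rho$ with fixed $\rho\le1/(4\gamma)$, it wins with probability $1-O(\eta/B)$.

These results do not locate the transition between the two regimes. They also leave open whether coefficients above the safe range help, and how much of the benefit survives tuning the baseline's learning rate. We answer these three questions in the same model.

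**The optimal coefficient.** With exact gradients, we determine the maximal interval $[0,\beta^\star]$ on which increasing $\beta$ strictly helps. Its endpoint is globally optimal and exceeds the safe range. Either $\beta^\star=1$, or the run with coefficient $\beta^\star$ ends exactly at the optimal policy (Theorem 1).

**A sharp threshold for reliable improvement.** Our main result approximates the winning probability uniformly over all $\beta\in[0,1]$ and $B\ge1$. For $\beta\le\beta^\star$, this probability tends to one if and only if $\beta\sqrt{\eta B}/(1-\beta)\to\infty$. In the scaled regime of Wang et al., the failure bound improves from $O(\eta/B)$ to $e^{-\Omega(B/\eta)}$, and in the intermediate regime we obtain the exact exponent (Theorem 2 and Corollary 3). The threshold extends beyond tabular NPG (Theorem 4).

**An unbounded advantage after tuning.** We find the best expected gap over all constant learning rates, with its leading constant, both without momentum and with safe momentum. The coefficient $\beta=1$ improves on both by a factor of order at least $\log T$ (Theorem 5).

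## 2 Related work

**Momentum in RLVR.** The closest work is Wang et al. (2026), and we know of no later improvement of its theorems. We use its model and its scalar description of the exact dynamics. Our response bounds, our comparison of cumulative weights, and the stopping argument in Lemma 10 adapt its proofs. The Gaussian and exponential estimates rest on a coupling with independent samples, in place of its martingale central limit theorem and Chebyshev bound.

**Momentum at small learning rates.** R. Wang et al. (2024) show that SGD with and without momentum are within $O(\sqrt{\eta/(1-\beta)})$ in the weak sense. Kovachki and Stuart (2021) derive first-order modified equations for fixed momentum. Our Lemma 7 is an expansion of that kind, made uniform in $\beta$. Theorem 2 shows that two runs with the same limiting trajectory can still be ranked with probability tending to one.

**Long memory and tuned rates.** Orvieto et al. (2019) study normalized gradient memories, including the uniform average that corresponds to $\beta=1$. Laguerre residual polynomials appear in average-case optimization (Pedregosa and Scieur, 2020). Everett and Paquette (2026, Appendix H) compare critically damped momentum with SGD at twice the learning rate, which is the mechanism behind the factor of two in Theorem 5. Iterate averaging (Polyak and Juditsky, 1992) and increasing momentum schedules (Li et al., 2022) attain optimal rates in other settings. Here both hyperparameters are constant during a run, and the last iterate is evaluated.

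## 3 Preliminaries

### 3.1 Model and parameterization

**Basic setup.** Fix a prompt and a finite response set $\mathcal Y$. The reward vector $\mathbf r\in\{0,1\}^{\mathcal Y}$ takes both values, and responses with reward one are called correct. For a softmax policy $\pi_\theta$, a full-support reference policy $\pi_{\rm ref}$ and $\gamma>0$, the objective is
$$J(\theta)=\mathbb E_{y\sim\pi_\theta}[r(y)]-\gamma\,\mathrm{KL}(\pi_\theta\Vert\pi_{\rm ref}).$$
The function $J$ and each of its derivatives are bounded, since they are polynomials in the bounded quantities $\pi_\theta(y)$ and $\pi_\theta(y)\log\pi_\theta(y)$.

**The optimum.** All iterates lie in the hyperplane $\theta_0+\mathbf 1^\perp$, and we work there. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. The maximizer $\theta^\star$ equals $\log\pi_{\rm ref}+\mathbf r/\gamma$ up to a multiple of $\mathbf 1$. We assume $v:=\theta_0-\theta^\star\ne0$.

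With $\mathcal F(\theta)=\operatorname{diag}(\pi_\theta)-\pi_\theta\pi_\theta^\top$, we have $\nabla J(\theta)=-\gamma\mathcal F(\theta)(\theta-\theta^\star)$. The matrix $\mathcal F$ is positive definite on $\mathbf 1^\perp$. Hence $J$ strictly decreases along every ray from $\theta^\star$, and
$$c\min\{1,\|\theta-\theta^\star\|^2\}\le J(\theta^\star)-J(\theta)\le C\|\theta-\theta^\star\|^2. \tag{1}$$

### 3.2 Training dynamics

**Natural policy gradient.** The exact NPG direction is $g(\theta)=-\gamma(\theta-\theta^\star)$. Given independent responses $y_1,\dots,y_B\sim\pi_\theta$, the sampled direction is $g(\theta)+\varepsilon$, where
$$\varepsilon=P\Big[\frac1B\sum_{b=1}^B\frac{r(y_b)}{\pi_\theta(y_b)}\mathbf e_{y_b}-\mathbf r\Big]$$
(Wang et al., 2026, Section 3.2). This noise has mean zero and covariance $V(\theta)/B$, with $V(\theta)=P[\operatorname{diag}(\mathbf r/\pi_\theta)-\mathbf r\mathbf r^\top]P$.

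**EMA momentum.** Write $[n]=\sum_{j=0}^{n-1}\beta^j$, with $0^0=1$. Bias-corrected EMA starts from $\widehat\theta_0=\theta_0$ and performs
$$\widehat\theta_{t+1}=\widehat\theta_t+\eta\sum_{k=0}^t\omega(t,k)\big(g(\widehat\theta_k)+\varepsilon_k\big),\qquad \omega(t,k)=\frac{\beta^{t-k}}{[t+1]}. \tag{2}$$
This is defined for all $\beta\in[0,1]$. The value $\beta=0$ gives no momentum, and $\beta=1$ averages all past gradients equally. The exact iterates $\theta_t$ follow (2) without noise. We add a superscript $\beta$ when needed.

**Residual and response.** Put $a=\eta\gamma$. Let $f_0=1$ and $\Psi(t,k)=0$ for $t\le k$. Define, with $t\ge k$ in the second line,
$$\begin{aligned}f_{t+1}&=f_t-a\sum_{i\le t}\omega(t,i)f_i,\\ \Psi(t+1,k)&=\Psi(t,k)-a\sum_{i\le t}\omega(t,i)\Psi(i,k)+\eta\,\omega(t,k).\end{aligned} \tag{3}$$
By linearity,
$$\theta_t=\theta^\star+f_tv,\qquad \widehat\theta_t-\theta_t=\sum_{k<t}\Psi(t,k)\varepsilon_k. \tag{4}$$
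Set $q=(1-a)/(1+a)$. We call $(\eta,\beta)$ *safe* if $0<a<1$ and $0\le\beta\le q^2$.

## 4 Deterministic case: the optimal coefficient

Let $\ell_T$ be the smallest zero of the Laguerre polynomial $L_T$, and let $j_0\approx2.4048$ be the first positive zero of the Bessel function of order zero. It is classical that
$$\frac{j_0^2}{4T+2}<\ell_T\le\frac3{2T+1} \tag{5}$$
(Szegő, 1975, Section 6.31).

**Theorem 1 (Maximal range of acceleration).** *Let $0<\eta\gamma<1$ and $T\ge2$. There is $\beta^\star\in(q^2,1]$, depending only on $\eta\gamma$ and $T$, such that $J(\theta_T^\beta)$ is strictly increasing on $[0,\beta^\star]$ and attains its maximum over $[0,1]$ at $\beta^\star$. Moreover,*
$$\beta^\star=1\iff\eta\gamma\le\ell_T,\qquad\qquad \theta_T^{\beta^\star}=\theta^\star\iff\eta\gamma\ge\ell_T .$$

Appendix A contains the proof. It characterizes $\beta^\star$ as the supremum of the coefficients for which $f_0,\dots,f_T>0$, so $\beta^\star$ can be computed by bisection without knowing the rewards. By (5), every increase of $\beta$ in $[0,1]$ helps when $\eta\gamma(T+\frac12)\le j_0^2/4\approx1.4458$.

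## 5 Stochastic case: thresholds and tuned rates

In Sections 5.1 and 5.2 we fix $\tau>0$ and take $\eta=\tau/T$. Both $B$ and $\beta$ may depend on $T$. For two independent runs, define the exact and sampled gains
$$G=J(\theta_T^\beta)-J(\theta_T^0),\qquad \widehat G=J(\widehat\theta_T^\beta)-J(\widehat\theta_T^0).$$
The memory length in optimization time, the noise level, and their ratio are
$$\lambda=\frac{\eta\beta}{1-\beta},\qquad h=\sqrt{\frac\eta B},\qquad z=\frac\lambda h=\frac{\beta\sqrt{\eta B}}{1-\beta},$$
with $\lambda=z=\infty$ at $\beta=1$. The linearized variance of $\widehat G$ is $\sigma^2=\sigma_\beta^2+\sigma_0^2$, where
$$\sigma_\beta^2=\frac1B\sum_{k<T}\nabla J(\theta_T^\beta)^\top\Psi^\beta(T,k)V(\theta_k^\beta)\Psi^\beta(T,k)^\top\nabla J(\theta_T^\beta). \tag{6}$$

### 5.1 Momentum becomes reliable at $1-\beta\asymp\sqrt{\eta B}$

Let $\theta(s)=\theta^\star+e^{-\gamma s}v$ and define
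$$\begin{aligned}\kappa&=\gamma^3\tau e^{-2\gamma\tau}\,v^\top\mathcal F(\theta(\tau))v>0,\\ \nu^2&=\int_0^\tau e^{-2\gamma(\tau-s)}\nabla J(\theta(\tau))^\top V(\theta(s))\nabla J(\theta(\tau))\,ds .\end{aligned} \tag{7}$$
The condition $\nu>0$ is the nondegeneracy condition of Wang et al. It says that $\nabla J(\theta(\tau))$ has a nonzero entry at some correct response. It always holds when $\pi_{\theta_0}=\pi_{\rm ref}$, because this gradient is then $e^{-\gamma\tau}\mathcal F(\theta(\tau))\mathbf r$.

**Theorem 2 (All coefficients and batch sizes).** *The following hold for all $T\ge T_0$, $B\ge1$ and $\beta\in[0,1]$. The number $T_0$ and all constants depend only on $\tau$ and the problem.*

*(a) $\mathbb E\widehat G=G+O(h^2)$. If $\beta\le\beta^\star$, then $G\asymp\min\{\lambda,1\}$.*

*(b) $\mathbb P(|\widehat G-G|\ge|G|)\le C\exp(-cG^2/h^2)$.*

*(c) If $\nu>0$, then $\sigma\asymp h$ and, with $\Phi$ the standard normal distribution function,*
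$$\big|\mathbb P(\widehat G>0)-\Phi(G/\sigma)\big|\le C\sqrt h\,\log(1/h).$$

*(d) If $\nu>0$, then along every sequence with $T\to\infty$ and $\lambda\to0$,*
$$\mathbb P(\widehat G>0)-\Phi\Big(\frac{\kappa z}{\sqrt2\,\nu}\Big)\to0 .$$
*If in addition $z\to\infty$, then*
$$\log\mathbb P(\widehat G\le0)=-(1+o(1))\frac{\kappa^2z^2}{4\nu^2}.$$

**Proof sketch.** We couple each sampled response with a response drawn from the exact trajectory. The latter responses are independent. Except with probability $CTe^{-cx^2/h^2}$, the difference $\widehat G-G$ is within $O(x^{3/2})$ of a sum of independent terms. Three choices of $x$ then give (b), (c) and (d). A uniform expansion shows that $G\sim\kappa\lambda$ for small $\lambda$, and Theorem 1 carries the lower bound on $G$ up to $\beta^\star$. Appendix B gives the details.

For $\beta\le\beta^\star$, part (a) gives $G/h\asymp\min\{z,1/h\}$. Parts (b) and (c) therefore yield the following.

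**Corollary 3 (Sharp threshold).** *For $T\ge T_0$ and $\beta\le\beta^\star$,*
$$\mathbb P(\widehat G\le0)\le C\exp\big(-c\min\{z^2,B/\eta\}\big).$$
*If $\nu>0$, then along any such sequence with $T\to\infty$, the winning probability tends to $1$ if and only if $z\to\infty$. It tends to $1/2$ if and only if $z\to0$.*

For example, fix $B$, assume $\nu>0$ and take $1-\beta=\eta^\alpha$.

| Exponent | Probability that EMA wins |
|---|---|
| $0<\alpha<1/2$ | $1/2+o(1)$ |
| $\alpha=1/2$ | $\Phi\big(\kappa\sqrt B/(\sqrt2\nu)\big)+o(1)$ |
| $1/2<\alpha<1$ | $1-\exp\big(-(1+o(1))\kappa^2B\eta^{1-2\alpha}/(4\nu^2)\big)$ |
| $\alpha\ge1$, provided $\beta\le\beta^\star$ | at least $1-Ce^{-cB/\eta}$ |

The choice $\beta=1-\eta/\rho$ with fixed $\rho\le1/(4\gamma)$ is safe and has $\lambda\to\rho$. Its failure probability is thus at most $Ce^{-cB/\eta}$, with $c$ depending on $\rho$, and no nondegeneracy assumption is needed.

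### 5.2 The threshold persists for other policy updates

Let $J$ now be any smooth function on a Euclidean space. Each update draws $B$ independent samples $\xi$ from a law $p_\theta$ on a finite set and averages the directions $H(\theta,\xi)$. Assume that $p_\theta(\xi)$ and $H(\theta,\xi)$ are smooth in $\theta$. Let $g(\theta)$ and $V(\theta)$ be the mean and covariance of $H$, and run (2).

This setting allows many prompts and smooth autoregressive policies. It also allows the on-policy GRPO estimator (Shao et al., 2024), with $\xi$ a prompt together with a group of responses.

Define the limiting path and its adjoint by
$$\dot\theta=g(\theta),\quad\theta(0)=\theta_0,\qquad\dot\chi=-Dg(\theta)^\top\chi,\quad\chi(\tau)=\nabla J(\theta(\tau)),$$
and set
$$\kappa=-\int_0^\tau\chi^\top Dg(\theta)\,g(\theta)\,ds,\qquad\nu^2=\int_0^\tau\chi^\top V(\theta)\chi\,ds. \tag{8}$$
For NPG these reduce to (7). In (6), $\Psi$ is now the matrix obtained by replacing $-a\Psi(i,k)$ with $\eta Dg(\theta_i)\Psi(i,k)$ in (3).

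**Theorem 4 (General updates).** *Suppose that the exact iterates $\theta_t^\beta$, $t\le T$, stay in a fixed bounded set for all large $T$ and all $\beta\in[0,1]$. Then parts (b) and (c) of Theorem 2 hold. Part (d) holds if $\kappa>0$. If $\kappa<0$, it holds with $\mathbb P(\widehat G\ge0)$ in place of $\mathbb P(\widehat G\le0)$.*

Appendix B proves this together with Theorem 2.

Negative $\kappa$ does occur. Consider ordinary softmax policy gradient with two responses and $\pi_{\theta_0}=\pi_{\rm ref}$. The dynamics are one-dimensional, with $g=J'$ and $\chi(s)=J'(\theta(\tau))^2/J'(\theta(s))$. Hence
$$\kappa=J'(\theta(\tau))^2\log\frac{J'(\theta_0)}{J'(\theta(\tau))}.$$
If the initial success probability is $p_0$, the second derivative of $J$ in the logit gap is initially $p_0(1-p_0)(1-2p_0-\gamma)$. Thus $\kappa<0$ when $p_0<(1-\gamma)/2$ and $\tau$ is small, and clearly $\nu>0$. On such hard prompts, momentum with $z\to\infty$ and $\lambda\to0$ *loses* with probability tending to one.

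### 5.3 Leaving the safe range beats every constant learning rate

We return to NPG and allow each method its own learning rate. Write
$$R_T(\eta,\beta)=J(\theta^\star)-\mathbb EJ(\widehat\theta_T^\beta).$$
Let $m$ be the number of correct responses and $p^\star$ their total probability under $\pi_{\theta^\star}$. Put $d=m-1+(1-p^\star)^2>0$.

**Theorem 5 (Optimally tuned rates).** *Fix $B\ge1$. As $T\to\infty$,*
$$\inf_{\eta>0}R_T(\eta,0)\sim\frac{d\log T}{8\gamma BT},\qquad \inf_{(\eta,\beta)\ \mathrm{safe}}R_T(\eta,\beta)\sim\frac{d\log T}{16\gamma BT},$$
*whereas*
$$R_T(\ell_T/\gamma,1)=O\Big(\frac1{BT}\Big).$$

Appendix C contains the proof. A safe run needs $\eta T$ of order $\log T$ to remove its initial error, and it pays for this in noise. The last tuning cancels the initial error exactly while $\eta T$ stays bounded. It uses only $\gamma$ and $T$.

## 6 Comparison with reported experiments

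We ran no new experiments. The uniform ten-arm instance of Wang et al. has three correct arms and $\gamma=\tau=B=1$. Evaluating (7) gives $\kappa/(\sqrt2\nu)\approx0.324$. At $\beta=0.9$ and $\eta=1/4096$, this predicts a signal-to-noise ratio of about $0.046$, and they report $0.0453$.

All their bandit runs satisfy $\eta\gamma(T+\frac12)<j_0^2/4$. Theorem 1 therefore shows that, with exact gradients, $\beta=1$ is strictly better there than their choice $1-4\eta$.

## 7 Conclusion

In the RLVR bandit model, momentum becomes reliably useful once its memory $\beta/(1-\beta)$ is much longer than $(\eta B)^{-1/2}$ updates. The exact gain keeps growing past the safe range, and leaving that range is necessary to improve the order of the tuned rate. Our constants depend on the response set and the sampling probabilities. Learning-rate schedules and Adam's second-moment normalization are outside our analysis.

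## A Proof of Theorem 1

We compare the residuals of two coefficients for as long as they are positive, and then examine where positivity first fails.

**Three-term recurrence.** The definition (3) gives
$$[t+1](f_{t+1}-f_t)=\beta[t](f_t-f_{t-1})-af_t. \tag{9}$$
At $\beta=1$ this is the Laguerre recurrence, so $f_t=L_t(a)$. While the residuals are positive, the ratios $u_t=f_t/f_{t-1}$ satisfy $u_1=1-a$ and
$$u_{t+1}=1-a-\frac{\beta[t]}{[t+1]}\Big(\frac1{u_t}-1-a\Big). \tag{10}$$
If $q\le u_t\le1-a$, the last bracket lies in $[0,a/q]$. Since $1-a-aq=q$, induction gives
$$q\le u_t\le1-a\quad\text{for all }t\ge1\text{ whenever }\beta\le q^2. \tag{11}$$

**Comparison of two coefficients.** Let $\beta<\beta'$, and suppose that $f_0(\beta'),\dots,f_t(\beta')>0$. We claim that $f_0(\beta),\dots,f_t(\beta)>0$ and
$$u_{k+1}(\beta')\le u_{k+1}(\beta)\quad(0\le k\le t),\qquad\text{strictly for }k\ge1. \tag{12}$$

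The case $t=0$ is clear. For $t\ge1$, the induction hypothesis gives $0<u_k(\beta')\le u_k(\beta)$ for $1\le k\le t$. The residuals for $\beta$ are thus positive through time $t$, and strictly decreasing by (3). Hence $f_{t-j}(\beta)/f_t(\beta)$ is strictly increasing in $j$ and is at most the same ratio for $\beta'$. By (3),
$$1-u_{t+1}=a\sum_{j=0}^t\frac{\beta^j}{[t+1]}\,\frac{f_{t-j}}{f_t}.$$
The weights form a probability law on $\{0,\dots,t\}$. The ratio of the law for $\beta$ to the law for $\beta'$ is nonincreasing and nonconstant in $j$. A strictly increasing function therefore has strictly larger mean under the latter law. This proves (12).

**The endpoint.** Let $I=\{\beta\in[0,1]:f_0,\dots,f_T>0\}$ and $\beta^\star=\sup I$. By (11), (12) and continuity, $I$ is a relatively open interval containing $[0,q^2]$. So $\beta^\star>q^2$, and $f_T$ is nonnegative and strictly decreasing on $[0,\beta^\star]$. By (4), the objective is strictly increasing there.

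If $1\in I$, then $\beta^\star=1$ is the maximizer and $f_T(1)>0$. Otherwise $I=[0,\beta^\star)$. At $\beta^\star$, all residuals through time $T$ are nonnegative and one of them vanishes. If $f_t=0$ with $t<T$, then (3) gives $f_{t+1}\le-a\omega(t,0)<0$, a contradiction. Thus only $f_T$ vanishes, and $\theta_T^{\beta^\star}=\theta^\star$.

By the interlacing of Laguerre zeros, $L_0(a),\dots,L_T(a)$ are all positive exactly when $a<\ell_T$. Likewise, the first $T$ of them are positive and the last is zero exactly when $a=\ell_T$. In that case (12) gives $I=[0,1)$. The two equivalences follow. ∎

## B Proofs of Theorems 2 and 4

We work in the setting of Theorem 4. It contains NPG, because (3) gives $|f_t|\le(1+a)^t\le e^{\gamma\tau}$. Constants may depend on derivative bounds over a fixed compact convex set containing the unit neighborhoods of the exact iterates. They never depend on $T$, $B$ or $\beta$. We will use $T\le\tau/h^2$ and $BTh^2=\tau$.

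### B.1 Deterministic estimates

Put $W(t,k)=\sum_{j=k}^{t-1}\omega(j,k)$ and $w_k=2+\log(T/(k+1))$.

**Lemma 6 (Response bounds).** *For $k<t\le T$, we have $W(t,k)\le w_k$ and $\|\Psi(t,k)\|\le C\eta w_k$. Moreover, $\sum_{k<T}w_k^3e^{w_k/2}\le CT$.*

*Proof.* We have
$$\frac1{[n]}=1-\beta+\frac{\beta^n}{[n]}\le1-\beta+\frac1n. \tag{13}$$
Thus $W(t,k)\le1+\sum_{n=k+1}^t1/n\le w_k$. The weights of each update sum to one, so induction gives $\max_{i\le t}\|\Psi(i,k)\|\le(1+C\eta)^t\eta W(t,k)$. The last sum in the lemma is at most $eT\int_0^1(2-\log s)^3s^{-1/2}\,ds$. ∎

**Lemma 7 (Short memory).** *For $\lambda\le1$,*
$$G=\kappa\lambda+O(\lambda(\lambda+\eta)),\qquad\sigma_\beta^2/h^2=\nu^2+O(\sqrt\lambda+\eta).$$

*Proof.* Put $\Lambda=\lambda(\lambda+\eta)=\eta^2\beta/(1-\beta)^2$.

**Moments of the lag.** The law $j\mapsto\omega(t,t-j)$ is a geometric law conditioned on $j\le t$. Its second moment is at most $\beta(1+\beta)/(1-\beta)^2\le2\Lambda/\eta^2$, and its mean is
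$$\mu_t=\frac\beta{1-\beta}-\frac{(t+1)\beta^{t+1}}{1-\beta^{t+1}}.$$
The arithmetic-geometric mean inequality gives $[n]\ge n\beta^{(n-1)/2}$. Therefore
$$\eta\sum_t|\eta\mu_t-\lambda|\le\frac{\eta^2}{1-\beta}\sum_{n\ge1}\beta^{(n+1)/2}\le2\Lambda. \tag{14}$$

**The gain.** Each exact step is $O(\eta)$ and $\eta\mu_t\le\lambda$, so $\theta_{t+1}-\theta_t=\eta g(\theta_t)+O(\eta\lambda)$. Gronwall's inequality gives $\Delta_t:=\theta_t^\beta-\theta_t^0=O(\lambda)$. Summing $j$ steps gives
$$\theta_t-\theta_{t-j}=\eta j\,g(\theta_t)+O(\eta^2j^2+\eta j\lambda).$$
Expanding $g(\theta_{t-j})$ around $\theta_t$ and averaging over $j$, we obtain
$$\theta_{t+1}-\theta_t=\eta g(\theta_t)-\eta^2\mu_t(Dg\,g)(\theta_t)+O(\eta\Lambda).$$
Subtract the update for $\beta=0$ and use (14). The result is
$$\Delta_{t+1}=(\mathbf I+\eta Dg(\theta_t^0))\Delta_t-\eta\lambda(Dg\,g)(\theta_t^0)+\mathrm{err}_t,\qquad\sum_t\|\mathrm{err}_t\|=O(\Lambda).$$
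The propagator of this recursion from time $k+1$ to time $T$ is $\Psi^0(T,k)/\eta$. The first-order error bound for Euler's method gives
$$\theta_k^0=\theta(k\eta)+O(\eta),\qquad\Psi^0(T,k)^\top\nabla J(\theta_T^0)/\eta=\chi(k\eta)+O(\eta).$$
Since $G=\nabla J(\theta_T^0)^\top\Delta_T+O(\lambda^2)$, the Riemann sums for (8) give $G=\kappa\lambda+O(\Lambda)$ and $\sigma_0^2/h^2=\nu^2+O(\eta)$.

**The variance.** Summing the recursion for $\Psi$ gives
$$\Psi(t,k)=\eta W(t,k)\mathbf I+\eta\sum_{i<t}W(t,i)Dg(\theta_i)\Psi(i,k).$$
At $\beta=0$ all the cumulative weights $W(t,i)$, $i<t$, equal one. In general, $\sum_{i<t}W(t,i)=t$ and $W(t,i)\ge1-\beta^{t-i}$, so $\eta\sum_{i<t}|W(t,i)-1|\le2\lambda$.

Let $E_t=\sum_k\|\Psi^\beta(t,k)-\Psi^0(t,k)\|$. Lemma 6 gives $\sum_k\|\Psi(i,k)\|\le C$. Together with $\Delta_i=O(\lambda)$, this yields $E_t\le C\lambda+C\eta\sum_{i<t}E_i$. Hence $E_T=O(\lambda)$. By (6), Lemma 6 and the Cauchy–Schwarz inequality,
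$$\begin{aligned}\frac{|\sigma_\beta^2-\sigma_0^2|}{h^2}&\le C\lambda+C\sum_kw_k\|\Psi^\beta(T,k)-\Psi^0(T,k)\|\\&\le C\lambda+C\Big(E_T\sum_k\eta w_k^3\Big)^{1/2}=O(\sqrt\lambda).\qquad∎\end{aligned}$$

### B.2 Coupling with independent samples

Order the samples $\xi_{k,b}$ by update $k$ and then by batch index $b$.

**Lemma 8 (Weighted concentration).** *Let $X_{k,b}$ be real martingale differences with $|X_{k,b}|\le Kh^2w_k$ and conditional variances at most $pK^2h^4w_k^2$, where $0<p\le1$. Then, with $c$ depending on $K$ and $\tau$, for all $u>0$,*
$$\mathbb P\Big(\Big|\sum_{k,b}X_{k,b}\Big|\ge u\Big)\le2\exp\big(-c\min\{u^2/p,u\}/h^2\big).$$

*Proof.* Let $|s|\le1/(2Kh^2)$. The inequality $e^y\le1+y+y^2e^{|y|}/2$ bounds the conditional mean of $e^{sX_{k,b}}$ by $\exp(s^2pK^2h^4w_k^2e^{w_k/2}/2)$. By Lemma 6, the product of these bounds is at most $e^{Cps^2h^2}$. Apply Markov's inequality with $|s|=\min\{u/(2Cph^2),1/(2Kh^2)\}$. ∎

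**Lemma 9 (Linearization).** *The run can be coupled with independent samples $\xi_{k,b}^\circ\sim p_{\theta_k}$ such that*
$$S^\beta=\frac1B\sum_{k,b}\nabla J(\theta_T)^\top\Psi(T,k)\big(H(\theta_k,\xi^\circ_{k,b})-g(\theta_k)\big)$$
*satisfies, for some $x_0>0$ and all $0<x\le x_0$,*
$$\mathbb P\big(|J(\widehat\theta_T)-J(\theta_T)-S^\beta|>Cx^{3/2}\big)\le CTe^{-cx^2/h^2}.$$

*Proof.* Given all earlier pairs, draw $(\xi_{k,b},\xi_{k,b}^\circ)$ from a maximal coupling of $p_{\widehat\theta_k}$ and $p_{\theta_k}$. The second marginal is deterministic, so the $\xi^\circ_{k,b}$ are independent.

Let $\zeta$ be the first $t$ with $\|\widehat\theta_t-\theta_t\|>x$. Linearizing $g$ along the exact path and using $\sum_k\|\Psi(t,k)\|\le C$ gives, for $t\le\min\{\zeta,T\}$,
$$\widehat\theta_t-\theta_t=\sum_{k<t}\Psi(t,k)\mathbf 1_{\{k<\zeta\}}\varepsilon_k+O(x^2). \tag{15}$$
If $x_0\le1$ is small and $\zeta\le T$, the sum in (15) has norm above $x/2$ for some $t\le T$. Apply Lemma 8 with $p=1$ to each coordinate and each fixed $t$. A union bound gives $\mathbb P(\zeta\le T)\le CTe^{-cx^2/h^2}$.

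Write $\bar H=H-g$ and define the martingale differences
$$X_{k,b}=\frac{\mathbf 1_{\{k<\zeta\}}}B\nabla J(\theta_T)^\top\Psi(T,k)\big(\bar H(\widehat\theta_k,\xi_{k,b})-\bar H(\theta_k,\xi^\circ_{k,b})\big).$$
On $\{k<\zeta\}$, the last bracket is bounded. It is $O(x)$ when the two samples agree, and they disagree with conditional probability $O(x)$. Lemma 8 with $p=x$ and $u=x^{3/2}$ gives $\mathbb P(|\sum X_{k,b}|\ge x^{3/2})\le2e^{-cx^2/h^2}$.

On $\{\zeta>T\}$, Taylor's formula and (15) give $J(\widehat\theta_T)-J(\theta_T)=S^\beta+\sum X_{k,b}+O(x^2)$. This proves the lemma. ∎

### B.3 Proof of parts (b), (c) and (d)

Let $S=S^\beta-S^0$, using independent couplings for the two runs. It is a sum of $2BT$ independent centered terms, bounded by $Ch^2w_k$, and its variance is $\sigma^2$. By Lemma 6, $\sigma\le Ch$, and the cubes of these bounds sum to $O(h^4)$. If $\nu>0$, Lemma 7 at $\beta=0$ gives $\sigma\ge\sigma_0\ge ch$ for large $T$. Lemma 9 gives
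$$\mathbb P\big(|\widehat G-G-S|>Cx^{3/2}\big)\le CTe^{-cx^2/h^2}. \tag{16}$$

**Concentration.** Part (b) is trivial for $|G|\le h$ after enlarging $C$. Otherwise take $x=c_1|G|^{2/3}$. Since $G$ is bounded, a small $c_1$ ensures $x\le x_0$ and $Cx^{3/2}\le|G|/2$. We have $x^2/h^2\ge c_1^2h^{-2/3}$, which absorbs the factor $T\le\tau/h^2$, and also $x^2\ge cG^2$. The right side of (16) is thus at most $Ce^{-cG^2/h^2}$. Lemma 8, applied to each run, gives the same bound for $\mathbb P(|S|\ge|G|/2)$.

**Normal approximation.** For a standardized sum of independent centered variables, the Berry–Esseen theorem bounds the Kolmogorov distance to $\Phi$ by an absolute constant times the sum of the third absolute moments (Feller, 1971, Section XVI.5). For $S/\sigma$ this is $O(h^4/\sigma^3)=O(h)$.

Take $x=C_1h\sqrt{\log(1/h)}$, with $C_1$ so large that the right side of (16) is $O(h)$. Since $\Phi$ is Lipschitz,
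$$|\mathbb P(\widehat G>0)-\Phi(G/\sigma)|\le Ch+Cx^{3/2}/h .$$
This proves (c).

**Threshold and exponent.** If $T\to\infty$, $\lambda\to0$ and $\kappa\ne0$, Lemma 7 gives $G/\sigma=(1+o(1))\kappa z/(\sqrt2\nu)$. Together with (c), this proves the first claim of (d).

Suppose also that $z\to\infty$. Then $n:=G^2/\sigma^2\to\infty$ and $G\to0$. For a variable bounded by $M$, the third derivative of its log moment generating function is a tilted third central moment, so it is bounded by $8M^3$. Hence $\log\mathbb Ee^{sS}=s^2\sigma^2/2+O(|s|^3h^4)$ for all real $s$. For each fixed real $y$,
$$\frac1n\log\mathbb E\exp\Big(\frac{nyS}{|G|}\Big)=\frac{y^2}2+O(|y|^3|G|)\to\frac{y^2}2 .$$
By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), this limit implies that $S/|G|$ satisfies a large deviation principle with speed $n$ and rate function $u^2/2$. In particular,
$$\frac1n\log\mathbb P(\pm S\ge u|G|)\to-\frac{u^2}2\qquad(u>0).$$

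Finally, take $x=|G|^{5/6}$ in (16). Then $x^{3/2}=o(|G|)$ and $x^2/(h^2n)\to\infty$. Eventually $|G|\ge h$, so $x^2/h^2\ge h^{-1/3}$, which dominates $\log T$. The exceptional probability in (16) is therefore negligible at speed $n$. Letting $u\to1$ from both sides shows that the event $\{\widehat G/G\le0\}$ has probability $e^{-(1+o(1))n/2}$. This proves (d) for either sign of $\kappa$, and with it Theorem 4. ∎

### B.4 Proof of part (a)

We return to NPG. The next lemma allows $\eta T$ to grow, which Appendix C requires.

**Lemma 10 (Expected objective).** *Suppose that $\eta\le M$ and $T\le M\eta^{-8}$, and that $|f_t|\le M$ and $\sum_k\Psi(t,k)^2\le M\eta$ for all $t\le T$. Then*
$$\mathbb EJ(\widehat\theta_T)=J(\theta_T)+\frac1{2B}\sum_{k<T}\Psi(T,k)^2\operatorname{tr}\big[\nabla^2J(\theta_T)V(\theta_k)\big]+O(h^3),$$
*with a constant depending only on $M$ and the problem.*

*Proof.* Let $\zeta$ be the first $t$ with $\|\widehat\theta_t-\theta_t\|>1$, and put $\delta_t=\sum_{k<t}\Psi(t,k)\mathbf 1_{\{k<\zeta\}}\varepsilon_k$. By (4), $\delta_t=\widehat\theta_t-\theta_t$ for $t\le\zeta$.

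Before $\zeta$, the noise of each sample is bounded. Azuma's inequality gives $\mathbb P(\|\delta_t\|>u)\le Ce^{-cu^2/h^2}$ for all $u>0$. Consequently $\mathbb E\|\delta_t\|^j=O(h^j)$ for $j\le3$. Since $T\le Mh^{-16}$, we also have $\mathbb P(\zeta\le T)\le CTe^{-c/h^2}=O(h^3)$.

The vector $\delta_T$ has mean zero and covariance
$$\frac1B\sum_k\Psi(T,k)^2\,\mathbb E\big[\mathbf 1_{\{k<\zeta\}}V(\widehat\theta_k)\big].$$
Each expectation here is $V(\theta_k)+O(h)$, because $V$ is locally Lipschitz. A second-order Taylor expansion of $J(\theta_T+\delta_T)$ now gives the stated formula for its mean. Since $J$ is bounded, replacing $\theta_T+\delta_T$ by $\widehat\theta_T$ costs $O(\mathbb P(\zeta\le T))=O(h^3)$. ∎

For fixed $\tau$, Lemma 6 verifies the hypotheses, so $\mathbb E\widehat G=G+O(h^2)$. By Lemma 7, there is $\lambda_0\in(0,1]$ such that $\kappa\lambda/2\le G\le2\kappa\lambda$ for $\lambda\le\lambda_0$ and large $T$. If $\lambda>\lambda_0$ and $\beta\le\beta^\star$, Theorem 1 gives $G\ge\kappa\lambda_0/2$. Since $G$ is also bounded, Theorem 2 follows. ∎

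## C Proof of Theorem 5

We first prove the bound at $\beta=1$. We then compute the noise accumulated by safe runs, derive lower bounds for small and large learning rates, and show that they are attained.

**The tuning $\beta=1$.** Let $a=\ell_T$. Then $f_T=L_T(\ell_T)=0$, so $\theta_T=\theta^\star$. By (5), $\eta T\le3/(2\gamma)$. The bound on $|f_t|$ and Lemma 6 therefore hold with constants independent of $T$, and $\sum_k\Psi(t,k)^2\le C\eta^2T\le C\eta$. Lemma 10 gives $R_T=O(\eta/B)=O(1/(BT))$.

**Responses in the safe range.** Let $(\eta,\beta)$ be safe. For fixed $k$, the sequence $x_t=\Psi(t,k)$ satisfies (9) with the extra term $\eta\mathbf 1_{\{t=k\}}$ on the right. Put $U_0=0$ and $U_t=[t](x_tf_{t-1}-x_{t-1}f_t)$. Then $U_{t+1}=\beta U_t+\eta f_k\mathbf 1_{\{t=k\}}$. Summing the increments of $x_t/f_t$ gives
$$\Psi(t,k)=\eta\sum_{j=k}^{t-1}\frac{\beta^{j-k}}{[j+1]}\,\frac{f_k}{f_j}\,\frac{f_t}{f_{j+1}}\ge0 .$$
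By (11), $f_k/f_j\le q^{-(j-k)}$ and $f_t/f_{j+1}\le(1-a)^{t-1-j}$. The inequality $\sqrt\beta\le q$ implies
$$\frac\beta{q(1-a)}\le\frac{\sqrt\beta}{1-a}\le\frac{1+\sqrt\beta}2 .$$
Using (13) and $(1-\beta)\sum_{j\ge0}((1+\sqrt\beta)/2)^j\le4$, we obtain
$$0\le\Psi(t,k)\le\eta(1-a)^{t-1-k}\Big(5+\log\frac t{k+1}\Big). \tag{17}$$
For $a\le1/2$ it follows that
$$\sum_{k<t/2}\Psi(t,k)^2\le C\eta\,(at)e^{-at},\qquad\Psi(t,k)\le6\eta(1-a)^{t-1-k}\quad(t/2\le k<t). \tag{18}$$
In particular, $\sum_k\Psi(t,k)^2\le C\eta$ for all $t$.

**Accumulated noise.** We claim that, uniformly over safe coefficients,
$$\sum_{k<T}\Psi(T,k)^2\sim\frac\eta{2\gamma}\qquad\text{as }a\to0,\ aT\to\infty. \tag{19}$$
Let $\psi_n=\lim_{k\to\infty}\Psi(k+n,k)$ be the response without bias correction. It satisfies $\psi_0=0$, $\psi_1=\eta(1-\beta)$ and, for $n\ge1$,
$$\psi_{n+1}=b\,\psi_n-\beta\psi_{n-1},\qquad b=1+\beta-a(1-\beta).$$
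By (17), $0\le\psi_n\le5\eta(1-a)^{n-1}$. The variance formula for a second-order autoregression gives
$$\sum_n\psi_n^2=\frac{\psi_1^2(1+\beta)}{(1-\beta)((1+\beta)^2-b^2)}=\frac\eta\gamma\cdot\frac{1+\beta}{2(1+\beta)-a(1-\beta)}\sim\frac\eta{2\gamma}.$$

Fix $L>0$ and consider $T-L/a\le k<T$. Eventually $k\ge T/2$. For $k\le t<T$, the differences $D_t=\Psi(t,k)-\psi_{t-k}$ satisfy $D_k=0$ and
$$D_{t+1}=D_t-a\sum_{i=k}^t(1-\beta)\beta^{t-i}D_i+\beta^{t+1}\big(\Psi(t+1,k)-\Psi(t,k)\big).$$
By (3), (18) and $W(T,k)\le3$, the absolute increments of $\Psi(\cdot,k)$ up to time $T$ sum to at most $(3+6L)\eta$. Gronwall's inequality gives
$$|D_T|\le e^L(3+6L)\beta^{T/2}\eta=o(\eta),$$
because $\beta\le q^2\le e^{-4a}$. On lags up to $L/a$, the two sums of squares therefore differ by $o(\eta)$. By (18) and the bound on $\psi_n$, longer lags contribute $O(\eta e^{-2L})+o(\eta)$ to either sum. Letting $L\to\infty$ proves (19).

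**Small learning rates.** Let $(\eta,\beta)$ be safe with $\eta\le T^{-1/8}$, and put $\varphi(u)=J(\theta^\star)-J(\theta^\star+uv)$. Lemma 10 applies and gives $R_T=\varphi(f_T)+O(\eta)$.

If $aT\to\infty$, then (11) shows that $\theta_k\to\theta^\star$ uniformly for $k\ge T/2$. By (18), the terms with $k<T/2$ in Lemma 10 contribute $o(\eta)$. Also $\nabla^2J(\theta^\star)=-\gamma\mathcal F(\theta^\star)$ and
$$\operatorname{tr}[\mathcal F(\theta^\star)V(\theta^\star)]=(m-p^\star)-p^\star(1-p^\star)=d .$$
Lemma 10 and (19) therefore give
$$R_T=\varphi(f_T)+(1+o(1))\frac{d\eta}{4B}. \tag{20}$$

Set $i=1$ for the infimum with $\beta=0$, and $i=2$ for the infimum over safe pairs. We have $f_T=(1-a)^T$ in the first case and $f_T\ge q^T$ in the second. In both cases, $f_T\ge\exp(-iaT-Ca^2T)$.

Fix $\epsilon\in(0,1)$. If $aT\le(1-\epsilon)\log T/(2i)$, then (1) gives $R_T\ge cT^{-1+\epsilon}-O(\log T/T)$, which is much larger than $\log T/T$. Otherwise (20) gives
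$$R_T\ge(1-\epsilon-o(1))\frac{d\log T}{8i\gamma BT}. \tag{21}$$

**Large learning rates.** We show that $R_T\ge cT^{-1/2}$ when $\eta>T^{-1/8}$ and the pair is safe or has $\beta=0$. Let $\psi=\Psi(T,T-1)=\eta/[T]$. It equals $\eta$ when $\beta=0$. For safe pairs it is at least $\eta(1-q^2)\ge\gamma\eta^2$. Thus $\psi\ge cT^{-1/4}$.

Condition on the history before the last batch, and suppose that $\|\widehat\theta_{T-1}-\theta^\star\|\le M$. Consider two events: all $B$ responses are incorrect, and all $B$ equal a fixed correct response $y$. Each has probability at least $c_M>0$. The resulting values of $\widehat\theta_T$ differ by $\psi P\mathbf e_y/\pi_{\widehat\theta_{T-1}}(y)$, whose norm is at least $\psi/\sqrt2$. One of them is thus at distance at least $\psi/(2\sqrt2)$ from $\theta^\star$. By (1), the conditional expected gap is at least $c_M'T^{-1/2}$.

For safe pairs, (3) gives $f_t+\gamma\sum_k\Psi(t,k)=1$, so $\sum_k|\Psi(t,k)|\le1/\gamma$. For $\beta=0$ and $a\le3/2$, a geometric series gives $\sum_k|\Psi(t,k)|\le3/\gamma$. In both cases $|f_t|\le1$. The formula for the noise gives $\mathbb E\|\varepsilon_k\|\le2m$. By (4),
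$$\mathbb E\|\widehat\theta_{T-1}-\theta^\star\|\le\|v\|+6m/\gamma .$$
By Markov's inequality, the preceding paragraph applies with probability at least $1/2$ for a fixed $M$.

It remains to treat $\beta=0$ and $a>3/2$. Take $M=3+6|\mathcal Y|/\gamma$. Histories with $\|\widehat\theta_{T-1}-\theta^\star\|\le M$ are covered above. For any other history, with conditional probability at least $|\mathcal Y|^{-B}$ all samples equal the most likely response. Then $\|\varepsilon_{T-1}\|\le2|\mathcal Y|$, and
$$\|\widehat\theta_T-\theta^\star\|\ge(a-1)M-2\eta|\mathcal Y|\ge1 .$$
The conditional expected gap is then bounded below by a constant. Together with (21), this proves both lower bounds.

**Matching upper bounds.** For $\beta=0$ we have $f_T\le e^{-aT}$. For $\beta=q^2$ we claim that
$$f_T\le q^T(1+aT)^4\le e^{-2aT}(1+aT)^4. \tag{22}$$
Put $e_t=u_t/q-1\in[0,a]$. Substituting $\beta[t]/[t+1]=\beta-\beta^{t+1}/[t+1]$ and $1-a+\beta(1+a)=2q$ into (10) gives
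$$e_{t+1}\le\frac{e_t}{1+e_t}+\frac{a\beta^t}{[t+1]} .$$
The map $e\mapsto e/(1+e)$ is increasing and $1$-Lipschitz on $[0,\infty)$, and its $j$-th iterate is at most $1/j$. Since $\beta\le e^{-4a}$,
$$\sum_{t\ge n}\frac{a\beta^t}{[t+1]}\le\frac{a\beta^n}{1-\beta^n}\le\frac1{4n}.$$
Starting from $n=\lfloor t/2\rfloor$ gives $e_t\le1/(t-n)+1/(4n)\le3/t$ for $t\ge2$. Hence $e_t\le\min\{a,3/t\}\le4a/(1+at)$ for all $t\ge1$, and $\sum_{t\le T}e_t\le4\log(1+aT)$. This proves (22).

Now take $aT=(1+\epsilon)\log T/(2i)$, with $\beta=0$ for $i=1$ and $\beta=q^2$ for $i=2$. By (1) and these residual bounds, $\varphi(f_T)=o(1/T)$. Equation (20) gives
$$R_T\sim(1+\epsilon)\frac{d\log T}{8i\gamma BT}.$$
Letting $\epsilon\to0$ completes the proof. ∎
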